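\documentclass[10pt,conference]{IEEEtran}

\usepackage{cite, amsmath, amssymb, enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1, #2 \rangle}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\prox}{\operatorname{prox}_h^\alpha}

\begin{document}

\title{A Short Convergence Proof for the Fast Distributed Proximal-Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen and Ozdaglar that their accelerated proximal-gradient method with multi-step consensus has error $O(1/t)$ after $t$ communication steps over a time-varying network. The original proof follows the average of the agents' estimates, for which the proximal step is inexact. We follow the individual agents, for which it is exact. The remaining error is a geometrically small multiple of the largest energy reached so far, so a convergent product bounds all the energies. The argument needs no bound on gradients or subgradients, allows a common constraint set, and gives the rate at every agent as well as at the average.
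\end{abstract}

\section{Introduction}

Consider $m$ agents, linked by a network whose edges change over time, who wish to solve
\begin{equation} \label{problem}
\min_{x \in \Rd} f(x) = \frac1m \sum_{i=1}^m g_i(x) + h(x).
\end{equation}
The smooth convex function $g_i$ is known only to agent $i$, while the convex function $h$ is known to all. In regularized learning, for instance, $g_i$ is the loss on the data stored at site $i$ and $h$ is a penalty.

For such problems, distributed subgradient and dual averaging methods \cite{NeO09,DAW12} guarantee an error of roughly $1/\sqrt t$ after $t$ communication steps. Chen and Ozdaglar \cite[Theorem 1]{CO12} obtained the {\it rate $1/t$} with an accelerated proximal-gradient method that communicates $k$ times in iteration $k$. Their proof follows the average of the agents' estimates. Averaging does not commute with the proximal operator, so this sequence carries two errors, one in the gradient and one in the proximal step. They bound both by the size of the iterates, and bound that size by a polynomial using coupled recursions and an induction. They then check two summability conditions and invoke a theorem of Schmidt, Le Roux and Bach \cite{SRB11} on inexact proximal steps.

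In this paper, we prove the same theorem, for the same algorithm and step sizes, from textbook facts about convex functions. Its case $m=1$ is the centralized accelerated rate, so every proof must establish or cite that rate. We include the usual argument for it, with one extra term, and the usual geometric bound for consensus. Apart from these, the proof consists of a few triangle inequalities and a convergent product.

The simplification has two sources. First, {\it each agent already runs the centralized method on $f$, with an exact proximal step}. Only the argument of the proximal operator is perturbed, so no theory of approximate proximal points is needed. Second, {\it the energy that gives the rate also bounds the iterates}, and hence the perturbation. A separate growth estimate is therefore unnecessary. The bounds on gradients and subgradients assumed in \cite{CO12} served only the two steps that we remove, so these hypotheses disappear too.

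Several ingredients come from earlier work. The energy is that of the centralized accelerated methods \cite{Nes83,BeT09,Tse08}. Its stability under gradient errors is known from \cite{SRB11} (see also \cite{AtC15,AtP16}), and our Proposition \ref{p_energy} is a one-step form of that argument. The way disagreement is passed through the consensus, proximal and momentum steps follows \cite[Proposition 6(c)]{CO12}. Related methods for smooth objectives are analyzed, also at the network average, in \cite{JXM14,RLG21} through the inexact oracles of \cite{DGN14}, and in \cite{LFYL20} through increasing penalties. A primal-dual method with a growing number of communication rounds appears in \cite{HaA17}. Closest to our second observation is the work of Rogozin, Novitskii and Gasnikov \cite{RNG23}, who also avoid bounded gradients by feeding the convergence estimate back into the consensus error. They treat a different proximal method under strong convexity, using an auxiliary trajectory and a cited theorem on inexact models. Our contribution is to close this loop on the agents' own iterates with one scalar recursion; we know of no earlier proof that does so.

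Section II treats a single perturbed sequence. Section III describes the distributed method and proves the theorem, and Section IV concludes. The consensus bound is proved in the Appendix. Since the algorithm is unchanged, we refer to \cite{CO12} for numerical experiments.

\vskip .5pc
\noindent {\bf Notations and Definitions:}
\begin{itemize}
\item Subscripts $i,j$ label agents, superscripts in parentheses count iterations, and a bar averages over agents, as in $\overline{x}^{(k)} = \frac1m \sum_i x_i^{(k)}$.
\item $\inn{\cdot}{\cdot}$ and $\norm{\cdot}$ are Euclidean, and $0 \cdot \infty = 0$.
\item A \emph{doubly stochastic} matrix has nonnegative entries and all row and column sums equal to $1$.
\end{itemize}

\section{Preliminaries}

Throughout this section, $h: \Rd \to (-\infty,\infty]$ is closed, proper and convex, $g: \Rd \to \mathbb{R}$ is convex with an $L$-Lipschitz gradient, and $0 < \alpha \le 1/L$.

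\subsection{Properties of the Proximal Operator}

We need two classical facts (see \cite{Roc76}) about the map
\[
\prox\{q\} = \argmin_{z \in \Rd} \Big\{ h(z) + \frac{1}{2\alpha} \norm{z-q}^2 \Big\}.
\]

\begin{prop} \label{p_prox}
(Optimality and nonexpansiveness)
Let $x = \prox\{q\}$ and $x' = \prox\{q'\}$. Then
\begin{enumerate}[(a)]
\item $h(x) \le h(u) + \frac1\alpha \inn{q-x}{x-u}$ for all $u \in \Rd$;
\item $\norm{x-x'} \le \norm{q-q'}$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Part (a) is the optimality condition $(q-x)/\alpha \in \partial h(x)$. Adding (a) at $x$ with $u=x'$ to (a) at $x'$ with $u=x$ gives $\norm{x-x'}^2 \le \inn{q-q'}{x-x'}$, which implies (b).
\end{IEEEproof}

\subsection{Inexact Proximal-Gradient Method}

Suppose that $f = g+h$ is normalized so that $\min f = f(0) = 0$. Given $x^{(0)} = y^{(0)}$ and arbitrary vectors $e^{(k)}$, let
\begin{equation} \label{inexact}
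\begin{cases}
x^{(k)} = \prox\{ y^{(k-1)} - \alpha \nabla g(y^{(k-1)}) + e^{(k)} \} \\
y^{(k)} = x^{(k)} + \frac{k-1}{k+2} (x^{(k)} - x^{(k-1)})
\end{cases}
\end{equation}
for $k \ge 1$. Put $v^{(0)} = x^{(0)}$ and $v^{(k)} = x^{(k)} + \frac{k-1}{2}(x^{(k)} - x^{(k-1)})$, and define the {\it energy}
\begin{equation} \label{energy}
r^{(k)} = \Big( \frac{\alpha}{2}\, k(k+2) f(x^{(k)}) + \norm{v^{(k)}}^2 \Big)^{1/2}.
\end{equation}
It is finite, because $r^{(0)} = \norm{y^{(0)}}$ and $h$ is finite at proximal points.

\begin{prop} \label{p_energy}
(Energy of the perturbed method)
\begin{enumerate}[(a)]
\item $\norm{y^{(k)}} \le \max_{0 \le l \le k} r^{(l)}$ for $k \ge 0$.
\item $r^{(k)} \le r^{(k-1)} + (k+1) \norm{e^{(k)}}$ for $k \ge 1$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
For $k \ge 1$, let $\theta = \frac{2}{k+1} \in (0,1]$ and $u = (1-\theta) x^{(k-1)}$. The definitions give
\begin{equation} \label{convex}
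x^{(k)} = u + \theta v^{(k)}, \qquad y^{(k-1)} = u + \theta v^{(k-1)}.
\end{equation}
By induction, $x^{(k)}$ and $y^{(k)}$ are thus convex combinations of $v^{(0)}, \ldots, v^{(k)}$. Since $\norm{v^{(l)}} \le r^{(l)}$, this proves (a).

For (b), write $x = x^{(k)}$, $y = y^{(k-1)}$ and $e = e^{(k)}$. Smoothness and then convexity of $g$ give
\begin{align*}
g(x) &\le g(y) + \inn{\nabla g(y)}{x-y} + \tfrac{1}{2\alpha} \norm{y-x}^2 \\
&\le g(u) + \inn{\nabla g(y)}{x-u} + \tfrac{1}{2\alpha} \norm{y-x}^2 .
\end{align*}
Add Proposition \ref{p_prox}(a) with $q = y - \alpha \nabla g(y) + e$. The gradient cancels, leaving
\begin{align*}
2\alpha \big( f(x) &- f(u) \big) \le \norm{y-x}^2 + 2 \inn{y-x+e}{x-u} \\
&= \norm{y-u}^2 - \norm{x-u}^2 + 2 \inn{e}{x-u}.
\end{align*}
Substitute \eqref{convex}, use the convexity bound $f(u) \le (1-\theta) f(x^{(k-1)})$, and divide by $\theta^2$:
\begin{multline*}
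\frac{\alpha}{2} (k+1)^2 f(x^{(k)}) + \norm{v^{(k)}}^2 \\
\le (r^{(k-1)})^2 + (k+1) \inn{e}{v^{(k)}}.
\end{multline*}
Hence $(r^{(k)})^2 \le (r^{(k-1)})^2 + (k+1) \norm{e}\, r^{(k)}$. If $r^{(k)} > r^{(k-1)}$, division by $r^{(k)}$ yields (b). Otherwise (b) is trivial.
\end{IEEEproof}

\section{Model and Method}

We return to problem \eqref{problem} and write $g = \frac1m \sum_i g_i$.

\begin{assum} \label{a_func}
(Objective functions)
\begin{enumerate}[(a)]
\item Each $g_i: \Rd \to \mathbb{R}$ is convex with an $L$-Lipschitz gradient.
\item $h: \Rd \to (-\infty,\infty]$ is closed, proper and convex.
\item $f$ has a minimizer $x^*$.
\end{enumerate}
\end{assum}

This is weaker than \cite[Assumption 1]{CO12}, which also requires $h$ to be finite and $\nabla g_i$ and $\partial h$ to be uniformly bounded.

The method of Chen and Ozdaglar starts from arbitrary points $x_i^{(0)} = y_i^{(0)}$, which may differ between agents. In iteration $k \ge 1$, agent $i$ computes
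\begin{equation} \label{alg}
\begin{cases}
q_i^{(k)} = y_i^{(k-1)} - \alpha \nabla g_i(y_i^{(k-1)}) \\
\hat q_i^{(k)} = \sum_{j=1}^m \lambda_{ij}^{(k)} q_j^{(k)} \\
x_i^{(k)} = \prox\{ \hat q_i^{(k)} \} \\
y_i^{(k)} = x_i^{(k)} + \frac{k-1}{k+2} (x_i^{(k)} - x_i^{(k-1)}),
\end{cases}
\end{equation}
with $0 < \alpha \le 1/L$. The second line is carried out in $k$ {\it communication steps}. The $t$-th step of the whole run mixes the agents' vectors by a weight matrix $A(t) = [a_{ij}(t)]$, so $[\lambda_{ij}^{(k)}]$ is a product of $k$ consecutive weight matrices.\footnote{The product displayed in \cite{CO12} has $k+1$ factors, although $k$ steps are counted. Proposition \ref{p_mix} covers both readings. If $k+1$ steps are counted, then $t \le 2n(n+2)$ in Theorem \ref{t_main} once $n \ge 1$, and its last bound doubles.}

\begin{assum} \label{a_net}
(Network)
There are $\eta \in (0,1)$ and an integer $B \ge 1$ such that, for every $t$:
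\begin{enumerate}[(a)]
\item $A(t)$ is doubly stochastic.
\item All diagonal entries and all nonzero entries of $A(t)$ are at least $\eta$.
\item The undirected graph that joins $i$ and $j$ whenever $a_{ij}(\tau) > 0$ for some $t \le \tau < t+B$ is connected.
\end{enumerate}
\end{assum}

These conditions follow from \cite[Assumption 2]{CO12}, under which each edge of a fixed connected graph is used in every window of $B$ steps. They give the following standard bound (cf.\ \cite[Proposition 1]{NeO09}), which we prove in the Appendix.

\begin{prop} \label{p_mix}
(Geometric mixing)
Under Assumption \ref{a_net}, there are $\Gamma \ge 1$ and $\gamma \in (0,1)$, depending only on $m, \eta, B$, such that every product $[\lambda_{ij}]$ of at least $s$ consecutive weight matrices satisfies
\[
\sum_{j=1}^m \Big| \lambda_{ij} - \frac1m \Big| \le \Gamma \gamma^s \qquad \text{for all } i.
\]
\end{prop}

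We write $\rho_k = \Gamma \gamma^k$ for $k \ge -1$. In the analysis we also take $x^* = 0$ and $f(x^*) = 0$. This loses no generality: since the rows of $[\lambda_{ij}^{(k)}]$ sum to $1$, the iteration \eqref{alg} commutes with translations, and it is unaffected by adding a constant to $h$.

\subsection{Formulation as an Inexact Method}

\begin{prop} \label{p_agent}
(Each agent runs the centralized method)
For every $i$, the sequences $x_i^{(k)}, y_i^{(k)}$ satisfy \eqref{inexact} with errors $e_i^{(k)}$ such that
\[
\norm{e_i^{(k)}} \le \norm{\hat q_i^{(k)} - \overline{q}^{(k)}} + 2 \max_j \norm{y_j^{(k-1)} - y_i^{(k-1)}}.
\]
\end{prop}

\begin{IEEEproof}
The maps $T_j(y) = y - \alpha \nabla g_j(y)$ are $2$-Lipschitz, and their average is $y - \alpha \nabla g(y)$. So \eqref{inexact} holds with
\begin{align*}
e_i^{(k)} &= \hat q_i^{(k)} - \frac1m \sum_j T_j(y_i^{(k-1)}) \\
&= \hat q_i^{(k)} - \overline{q}^{(k)} + \frac1m \sum_j \big[ T_j(y_j^{(k-1)}) - T_j(y_i^{(k-1)}) \big],
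\end{align*}
and the bound follows.
\end{IEEEproof}

\subsection{Convergence Rate Analysis}

Let $r_i^{(k)}$ be the energy \eqref{energy} of agent $i$. We track a single nondecreasing quantity,
\[
R^{(k)} = \max_i \, \max \big\{ \alpha \norm{\nabla g_i(0)},\ r_i^{(0)}, \ldots, r_i^{(k)} \big\}.
\]

\begin{lemma} \label{l_error}
(The error is small relative to the energy)
For all $i$ and all $k \ge 1$,
\[
\norm{e_i^{(k)}} \le 39\, \rho_{k-2}\, R^{(k-1)}.
\]
\end{lemma}

\begin{IEEEproof}
We go through the four lines of \eqref{alg}. For $k \ge 1$ and all $i,j$,
\begin{subequations}
\begin{align}
\norm{q_j^{(k)}} &\le 3 R^{(k-1)}, \label{b1} \\
\norm{\hat q_i^{(k)} - \overline{q}^{(k)}} &\le 3 \rho_k R^{(k-1)}, \label{b2} \\
\norm{x_i^{(k)} - x_j^{(k)}} &\le 6 \rho_k R^{(k)}, \label{b3} \\
\norm{y_i^{(k)} - y_j^{(k)}} &\le 18 \rho_{k-1} R^{(k)}. \label{b4}
\end{align}
\end{subequations}
Indeed, $\norm{q_j^{(k)}} \le \norm{T_j(0)} + 2 \norm{y_j^{(k-1)}}$, so \eqref{b1} follows from Proposition \ref{p_energy}(a). Since $\hat q_i^{(k)} - \overline{q}^{(k)} = \sum_j (\lambda_{ij}^{(k)} - \frac1m) q_j^{(k)}$, Proposition \ref{p_mix} gives \eqref{b2}. Nonexpansiveness of the proximal operator then gives \eqref{b3}. Both \eqref{b3} and \eqref{b4} hold for $k=0$ as well, because their left sides are then at most $2R^{(0)}$. For $k \ge 1$, \eqref{b4} follows from \eqref{b3} and
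\[
\norm{y_i^{(k)} - y_j^{(k)}} \le 2 \norm{x_i^{(k)} - x_j^{(k)}} + \norm{x_i^{(k-1)} - x_j^{(k-1)}}.
\]
Now insert \eqref{b2} at index $k$ and \eqref{b4} at index $k-1$ into Proposition \ref{p_agent}, and use $\rho_k \le \rho_{k-2}$.
\end{IEEEproof}

We state the main result in the original coordinates, in which
\[
R^{(0)} = \max_i \, \max \big\{ \alpha \norm{\nabla g_i(x^*)},\ \norm{y_i^{(0)} - x^*} \big\}.
\]

\begin{theorem} \label{t_main}
(Convergence rate at every agent and at the average)
Let Assumptions \ref{a_func} and \ref{a_net} hold, and run \eqref{alg} with $0 < \alpha \le 1/L$. Let $n$ be the number of iterations completed after $t \ge 1$ communication steps. Then every $z \in \{ x_1^{(n)}, \ldots, x_m^{(n)}, \overline{x}^{(n)} \}$ satisfies
\[
f(z) - f(x^*) \le \frac{2 (K R^{(0)})^2}{\alpha\, n(n+2)} \le \frac{2 (K R^{(0)})^2}{\alpha\, t},
\]
where $K$ depends only on $m$, $\eta$ and $B$.
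\end{theorem}

\begin{IEEEproof}
Proposition \ref{p_energy}(b) and Lemma \ref{l_error}, applied to every agent, give
\[
R^{(k)} \le \big( 1 + 39 (k+1) \rho_{k-2} \big) R^{(k-1)}.
\]
Therefore $R^{(n)} \le K R^{(0)}$, where
\[
K = \prod_{k=1}^\infty \big( 1 + 39 (k+1) \rho_{k-2} \big)
\]
is finite because $\sum_k k \rho_k < \infty$. By \eqref{energy}, this proves the first inequality for each $x_i^{(n)}$, and convexity of $f$ extends it to $\overline{x}^{(n)}$. Finally, iteration $n+1$ is not yet complete, so $t \le \frac{(n+1)(n+2)}{2} - 1 \le n(n+2)$.
\end{IEEEproof}

The case $z = \overline{x}^{(n)}$ contains \cite[Theorem 1]{CO12}, which asserts the rate $O(1/t)$ with an unspecified constant. Our constant is crude: $K$ is exponentially large on slowly mixing networks. The proof also shows, through \eqref{b1}, that the vectors $q_i^{(k)}$ are bounded, whereas \cite[Lemma 1]{CO12} allows them quadratic growth.

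\subsection{Beyond $O(1/t)$}

Chen and Ozdaglar also consider shorter consensus stages, and the same proof covers these. Suppose that iteration $k$ uses $s_k$ communication steps, where $1 \le s_1 \le s_2 \le \cdots$ and
\begin{equation} \label{schedule}
\sum_{k=1}^\infty k\, \gamma^{s_k} < \infty .
\end{equation}
Put $s_{-1} = s_0 = 0$ and $\rho_k = \Gamma \gamma^{s_k}$. Besides the mixing bound, we used only that $\rho_k$ is nonincreasing, $\rho_0 \ge 1$ and $\sum_k k \rho_k < \infty$. Hence Lemma \ref{l_error} and the first inequality of Theorem \ref{t_main} remain valid for $n \ge 1$, with $K$ now depending also on the schedule. Since $n \le t < (n+1) s_{n+1} \le (n+1) s_{t+1}$, the error after $t$ communication steps is $O(s_{t+1}^2 / t^2)$.

The logarithmic schedule $s_k = \lceil c \log(k+1) / \log(1/\gamma) \rceil$, proposed in \cite{CO12} with $c=4$, satisfies \eqref{schedule} for every $c>2$ and gives the rate $O(\log^2 t / t^2)$. If $\gamma$ is unknown, $s_k = \lceil \log^2 (k+1) \rceil$ satisfies \eqref{schedule} for every $\gamma \in (0,1)$ and gives $O(\log^4 t / t^2)$.

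\section{Conclusion and Future Work}

Seen from any one agent, the method of Chen and Ozdaglar is the centralized accelerated method with an error that is small relative to the energy. This gives their $O(1/t)$ rate through one scalar recursion, without inexact proximal steps or boundedness assumptions.

The argument leaves two matters untouched. It uses a common $h$ both in Proposition \ref{p_agent} and in \eqref{b3}, so it does not cover agents with different nondifferentiable terms. It also does not identify the best dependence of $K$ on the network.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{p_mix}}

Apply consecutive weight matrices to a standard basis vector of $\mathbb{R}^m$. Its support $S$ never shrinks, because the diagonals are positive. Double stochasticity gives
\[
\sum_{i \notin S,\, j \in S} a_{ij}(t) = |S| - \sum_{i,j \in S} a_{ij}(t) = \sum_{i \in S,\, j \notin S} a_{ij}(t),
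\]
so $S$ grows whenever a positive weight, in either direction, joins it to its complement. By Assumption \ref{a_net}(c), this happens at least once in every $B$ steps until $S$ contains all agents. Hence a product $P$ of $mB$ consecutive weight matrices has only positive entries. By Assumption \ref{a_net}(b), they are at least $\delta = \eta^{mB}$.

Let $J$ be the matrix with all entries $1/m$. Then $P = \delta J + (1-\delta) Q$ with $Q$ doubly stochastic, and for every doubly stochastic $M$,
\[
PM - J = (1-\delta)\, Q\, (M - J).
\]
The largest absolute row sum of $M - J$ is at most $2$, and left multiplication by $Q$ does not increase it. Each block of $mB$ factors therefore contracts this quantity by $1-\delta$. For a product of at least $s$ factors, it is at most $2 (1-\delta)^{\lfloor s/(mB) \rfloor}$. The proposition follows with $\Gamma = 2/(1-\delta)$ and $\gamma = (1-\delta)^{1/(mB)}$. \hfill $\blacksquare$

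\end{document}
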